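# On Detectability and Stabilizability of Polytopic LPV Systems Beyond Poly-Quadratic Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meijer, Dolk and Heemels gave a linear matrix inequality (LMI) that decides whether a discrete-time, strictly polytopic, linear parameter-varying (LPV) system has a full-order observer with a poly-quadratic Lyapunov function. We remove the restrictions on the Lyapunov function and on the order. The input and output matrices $B,C$ are constant, the parameter varies arbitrarily, and we admit all linear observers whose matrices do not depend on past parameter values. Their test is the first in a sequence of gain-free LMIs, of which the $d$-th determines the best decay rate of these observers within the factor $r^{1/(2d+2)}$, where $r=\dim\ker C\geq1$. This factor is attained for all $r$ and $d$. Among observers scheduled on the current parameter, those of polynomial order lose a factor of order $r^{1/4}$ in the worst case, however they are designed, and guaranteeing a constant loss requires an order exponential in $r$. The transposed LMIs approximate the best rate of arbitrary causal, possibly nonlinear, state feedback within the same factor, with $r=\dim\ker B^\top$.

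## 1 Introduction

For a discrete-time linear time-invariant (LTI) system, the existence of a convergent observer is decided by one LMI: there must be a matrix $P\succ0$ with $P-A^\top PA+C^\top C\succ0$. Infeasibility excludes observers of every order, whatever Lyapunov function one might use to analyze them.

We ask how much of this conclusion survives for LPV systems

$$x_{k+1}=A(p_k)x_k+Bu_k,\qquad y_k=Cx_k, \tag{1}$$

where $x_k\in\mathbb R^{n_x}$, the matrices $B$ and $C$ are constant, and $\boldsymbol p=(p_k)_{k\geq0}$ is an arbitrary sequence in a set $\mathbb P$.

**Definition 1** ([16]). Let $\mathcal N=\{1,\dots,N\}$. System (1) is *polytopic* if $A(\pi)=\sum_{i\in\mathcal N}\xi_i(\pi)A_i$ on $\mathbb P$, with nonnegative weights $\xi_i$ that sum to one. It is *strictly polytopic* if, in addition, each $\xi_i$ takes the value one somewhere on $\mathbb P$.

Meijer, Dolk and Heemels [16, Theorem 1] proved that a strictly polytopic system has a full-order Luenberger observer whose error admits a poly-quadratic Lyapunov function $\sum_i\xi_i(p_k)e^\top P_ie$, in the sense of [11], exactly when some matrices $P_i\succ0$ satisfy

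$$P_i-A_i^\top P_jA_i+C^\top C\succ0,\qquad i,j\in\mathcal N. \tag{2}$$

That theorem gives no information about other Lyapunov functions or about observers of higher order.

Qualitative results beyond the poly-quadratic class are known. Blanchini and Miani [7] obtained linear controllers and observers of enlarged order from polyhedral Lyapunov functions and established their duality; see also [8]. Asymptotically exact LMIs indexed by sequences of modes appear in [13, 14, 15]. Graph-based conditions for piecewise linear feedback were developed in [12] and shown to be asymptotically necessary in [3]. We do not know of a bound, for these synthesis problems, on the loss at each fixed level of such a hierarchy. The closest quantitative result concerns stability analysis, that is, $C=0$. There, Ahmadi, Jungers, Parrilo and Roozbehani [1, Theorems 5.4 and 6.1] obtained the factor $n_x^{1/4}$ for (2), and $n_x^{1/(2d+2)}$ for matrices indexed by $d$ modes.

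We prove three results.

1. Condition (2) is necessary, up to the sharp factor $(\dim\ker C)^{1/4}$ in the decay rate, for the existence of a linear observer of any order whose matrices do not depend on past parameters. Larger LMIs of the same form remove this factor at an explicit speed and produce causal polytopic observers (Theorem 1 and Proposition 1).
2. Among such observers scheduled on $p_k$, no design of polynomial order improves the worst-case factor of (2) by more than a constant. A bounded factor requires exponential order (Theorem 2).
3. The transposed LMIs have the guarantee in item 1 relative to all causal controllers (Theorem 3).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P=(x^\top Px)^{1/2}$, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_l$ for coordinate vectors and $\circ$ for the entrywise product. Elements $w=w_1\cdots w_d$ of $\mathcal N^d$ are words of length $|w|=d$, and juxtaposition is concatenation. The prefix of $w$ of length $t$ is $w[t]$, the empty word is $\emptyset$, and $w^-$ is $w$ with its last letter deleted. Throughout, $\mathcal K=\ker C$.

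## 2 Observers and controllers without a prescribed Lyapunov function

### 2.1 Detectability notion

**Definition 2.** An *LPV observer of order $q$* is a system

$$z_{k+1}=F_kz_k+G_ky_k+E_ku_k,\qquad \hat x_k=H_kz_k,\qquad z_k\in\mathbb R^q, \tag{3}$$

whose matrices are arbitrary functions of $k$ and $(p_k,p_{k+1},\dots)$. It has *window $d$* if they depend only on $k$ and $p_k,\dots,p_{k+d-1}$. It *attains the rate* $\rho>0$ if there is a constant $c$ such that, whenever it is started at a time $t$ with $z_t=0$,

$$\|\hat x_k-x_k\|\leq c\rho^{k-t}\|x_t\|$$

for all $k\geq t$, all $x_t$, all inputs and all parameter sequences.

The infimum of the rates attained by LPV observers of all orders is denoted by $\rho_*$. System (1) is *LPV detectable* if $\rho_*<1$.

Window one is ordinary gain scheduling. No continuity or polytopic structure is imposed on (3). A feedthrough from $y_k$ to $\hat x_k$ would not change $\rho_*$, because storing the prediction $A(p_k)\hat x_k+Bu_k$ removes it at the cost of $n_x$ states.

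By [16, Theorem 1], every strictly polytopic system that is poly-quadratically detectable is LPV detectable. Remark 1 explains why past parameters are excluded from the matrices in (3).

### 2.2 Stabilizability notion

**Definition 3.** A *causal controller* is any family of maps $u_k=\kappa_k(x_0,\dots,x_k,p_0,\dots,p_k)$. It *attains the rate* $\rho>0$ if there is a constant $c$ such that all closed-loop trajectories satisfy $\|x_k\|\leq c\rho^k\|x_0\|$. The infimum of these rates is denoted by $\bar\rho_*$. System (1) is *causally stabilizable* if $\bar\rho_*<1$.

## 3 Main results

### 3.1 Detectability test

For $d\geq1$ and $\rho>0$, consider the following LMIs in the matrices $P_w\succ0$, $w\in\mathcal N^d$:

$$\rho^2P_{(iw)^-}-A_i^\top P_wA_i+C^\top C\succ0,\qquad i\in\mathcal N,\ w\in\mathcal N^d. \tag{4}$$

The indexing is that of path-dependent Lyapunov functions [14, 15]. The values of $\rho$ for which (4) is feasible form an open half-line $(\rho_d,\infty)$. For $d=1$ and $\rho=1$, (4) is (2).

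**Theorem 1.** *Let (1) be strictly polytopic, with $r=\dim\ker C\geq1$. For every $d\geq1$,*

$$\rho_*\ \leq\ \rho_d\ \leq\ \min\big\{r^{1/(2d+2)},\sqrt N\big\}\,\rho_*. \tag{5}$$

*Hence (1) is LPV detectable if and only if (4) is feasible with $\rho=1$ for some $d$. Given a solution of (4), each of the following observers attains the rate $\rho$.*

*(a) The polytopic observer of window one and order $N^{d-1}n_x$ with states $z^s$, $s\in\mathcal N^{d-1}$, given by*

$$z^s_{k+1}=\sum_{i\in\mathcal N}\xi_i(p_k)\Big(A_iz_k^{(is)^-}+L_{is}\big(Cz_k^{(is)^-}-y_k\big)\Big)+Bu_k. \tag{6}$$

*Here $L_{is}=-A_i(\rho^2P_{is}+C^\top C)^{-1}C^\top$, and $\hat x_k=z_k^s$ for any fixed $s$.*

*(b) The observer $\hat x_{k+1}=A(p_k)\hat x_k+\mathcal L_k(C\hat x_k-y_k)+Bu_k$ of window $d$ and order $n_x$, where*

$$\mathcal L_k=-A(p_k)(\rho^2\mathcal P_k+C^\top C)^{-1}C^\top,\qquad \mathcal P_k=\sum_{w\in\mathcal N^d}\xi_{w_1}(p_k)\cdots\xi_{w_d}(p_{k+d-1})P_w .$$

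*Statements (a), (b) and the first inequality in (5) hold for all polytopic systems.*

The necessity proof combines two known devices. One is a telescoping sum of quadratic forms, as in [1]. The other is the extension of John's functionals by the Hahn–Banach theorem, familiar from the theory of 2-summing operators [17]. We repeat this extension along every word.

**Proof.** *Sufficiency.* Let (4) hold. For (a), the errors $e_k^s=z_k^s-x_k$ obey

$$e^s_{k+1}=\sum_i\xi_i(p_k)(A_i+L_{is}C)e_k^{(is)^-}.$$

Inequality (4) with $w=sj$ and Lemma 1 in the Appendix give $\|(A_i+L_{is}C)e\|_{P_{sj}}\leq\rho\|e\|_{P_{is}}$ for all $e$. Put $W_k=\max_{w\in\mathcal N^d}\|e_k^{w^-}\|_{P_w}$. For all $s$ and $j$,

$$\|e^s_{k+1}\|_{P_{sj}}\leq\rho\sum_i\xi_i(p_k)\big\|e_k^{(is)^-}\big\|_{P_{is}}\leq\rho W_k .$$

Thus $W_{k+1}\leq\rho W_k$. This proves (a) and $\rho_*\leq\rho_d$.

For (b), average (4) with the weights $\xi_i(p_k)\xi_{w_1}(p_{k+1})\cdots\xi_{w_d}(p_{k+d})$. By convexity,

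$$\rho^2\mathcal P_k+C^\top C\succ\sum_i\xi_i(p_k)A_i^\top\mathcal P_{k+1}A_i\succeq A(p_k)^\top\mathcal P_{k+1}A(p_k).$$

By Lemma 1, the error satisfies $\|e_{k+1}\|_{\mathcal P_{k+1}}\leq\rho\|e_k\|_{\mathcal P_k}$. The matrices $\mathcal P_k$ lie in the convex hull of the $P_w$, so (b) follows.

*Necessity, step 1: from an observer to a norm.* Suppose that an LPV observer attains the rate $\alpha$. With zero input, $x_t=x$ and $z_t=0$, define

$$\mu_t(x)=\sup_{\boldsymbol p,\ k\geq t}\alpha^{t-k}\|\hat x_k-x_k\|. \tag{7}$$

The error is linear in $x$, so $\mu_t$ is a norm with $\|x\|\leq\mu_t(x)\leq c\|x\|$.

Let $x\in\mathcal K$ and choose $p_t$ with $\xi_i(p_t)=1$. Then $y_t=0$, so $z_{t+1}=0$ and $x_{t+1}=A_ix$. The observer matrices after time $t$ do not depend on $p_t$. Therefore $\mu_{t+1}(A_ix)\leq\alpha\mu_t(x)$. It follows that $\nu=\limsup_{t\to\infty}\mu_t$ is a norm on $\mathbb R^{n_x}$ with

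$$\nu(A_ix)\leq\alpha\nu(x),\qquad x\in\mathcal K,\ i\in\mathcal N. \tag{8}$$

*Necessity, step 2: from a norm to the LMIs.* Let $\nu$ be any norm satisfying (8) with $\alpha>0$. Lemma 2, applied on $\mathcal K$, provides finitely many functionals $g_l$ and weights $\lambda_l>0$ such that

$$|g_l|\leq\nu,\qquad \sum_l\lambda_l=r,\qquad \nu^2\leq\sum_l\lambda_lg_l^2\qquad\text{on }\mathcal K.$$

For every finite word $v$ we construct functionals $g_{l,v}$ with $|g_{l,v}|\leq\nu$ on all of $\mathbb R^{n_x}$. Let $g_{l,\emptyset}$ be a Hahn–Banach extension of $g_l$. Given $g_{l,v}$, the functional $x\mapsto\alpha^{-1}g_{l,v}(A_ix)$ is bounded by $\nu$ on $\mathcal K$, by (8). Let $g_{l,iv}$ be a Hahn–Banach extension of its restriction to $\mathcal K$.

The quadratic forms $Q_v=\sum_l\lambda_lg_{l,v}^2$ satisfy $0\leq Q_v\leq r\nu^2$ everywhere. For $x\in\mathcal K\setminus\{0\}$ they also satisfy

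$$Q_v(A_ix)=\alpha^2Q_{iv}(x),\qquad Q_v(x)\leq rQ_\emptyset(x),\qquad Q_\emptyset(x)>0. \tag{9}$$

Write $\gamma=\rho/\alpha$. If $\gamma^{2d+2}>r$, set $V_w=\sum_{t=0}^d\gamma^{-2t}Q_{w[t]}$. For $x\in\mathcal K\setminus\{0\}$, (9) gives $V_w(A_ix)=\rho^2\sum_{t=1}^{d+1}\gamma^{-2t}Q_{(iw)[t]}(x)$. Hence

$$\rho^2V_{(iw)^-}(x)-V_w(A_ix)=\rho^2\big(Q_\emptyset(x)-\gamma^{-2d-2}Q_{iw}(x)\big)>0 .$$

If instead $\gamma^2>N$, let every $V_w$ equal $V=\sum_v\gamma^{-2|v|}Q_v$, where $v$ runs over all finite words. The series converges, and (9) gives $\rho^2V(x)-V(A_ix)\geq\rho^2Q_\emptyset(x)>0$ on $\mathcal K\setminus\{0\}$.

In either case, adding a small multiple of $\|x\|^2$ to each $V_w$ makes these forms positive definite and preserves the strict inequalities. Let $\tilde P_w$ be the resulting matrices. By Lemma 3, a single sufficiently large $\tau>0$ gives

$$\rho^2\tilde P_{(iw)^-}-A_i^\top\tilde P_wA_i+\tau C^\top C\succ0$$

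for all $i$ and $w$. Thus $P_w=\tilde P_w/\tau$ solves (4), and $\rho_d\leq\min\{r^{1/(2d+2)},\sqrt N\}\alpha$. Letting $\alpha\downarrow\rho_*$ proves (5). In particular $\rho_d\to\rho_*$, which gives the stated equivalence. ∎

The proof also shows that

$$\rho_*=\inf\{\alpha>0:\ \text{some norm satisfies (8)}\}. \tag{10}$$

For $d=1$ and $\rho=1$, (6) is the observer of [16]. Infeasibility of (2) now has a meaning that involves no Lyapunov function: no LPV observer of any order attains a rate below $\max\{r^{-1/4},N^{-1/2}\}$. If $N=1$, which is the LTI case, or if $r=1$, then (2) decides LPV detectability exactly. In general, when $0<\rho_*<1$, every level $d$ with $2d+2>\ln r/\ln(1/\rho_*)$ certifies it.

**Remark 1.** No bound like (5) holds against observers whose matrices may depend on past parameters. For $a>0$, take

$$A(\pi)=\begin{bmatrix}a\pi&0\\1&0\end{bmatrix},\qquad \pi\in[-1,1],\qquad B=0,\qquad C=\begin{bmatrix}0&1\end{bmatrix}.$$

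Since $A(1)\mathbf e_1-A(-1)\mathbf e_1=2a\mathbf e_1$, (10) gives $\rho_d\geq\rho_*\geq a$. Yet $x_{k+1}=ap_{k-1}y_k\,(ap_k,1)^\top$ for $k\geq1$, so an estimator that uses $p_{k-1}$ is exact after two steps. Observers with mode memory for switched systems are studied in [15].

The next examples show that the factor in (5) cannot be lowered. They are counterparts of the tightness result of Ando and Shih [5] for a common quadratic Lyapunov function.

**Proposition 1.** *For all $r,d\geq1$, some strictly polytopic system with $\dim\ker C=r$ has $\rho_*=1$ and $\rho_d=r^{1/(2d+2)}$. If $r=N^{d+1}$ and $N$ is a power of two, then $N$ vertices suffice, so that $\rho_d=\sqrt N$.*

**Proof.** We take $C=0$; measured states with zero dynamics may be appended without affecting the argument. In both examples the vertices do not increase the maximum norm, so $\rho_*\leq1$ by (10). By (5), it remains to bound $\rho_d$ from below.

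First take $A_1=I$ together with all matrices $s\mathbf e_l^\top$, where $s\in\{\pm1\}^r$ and $1\leq l\leq r$. Let (4) hold and put $P=P_{1\cdots1}$. Chaining the $d+1$ inequalities along the word $1^d\,i\,1^d$ gives $A_i^\top PA_i\prec\rho^{2d+2}P$. Hence $s^\top Ps<\rho^{2d+2}\mathbf e_l^\top P\mathbf e_l$. Averaging over $s$ and $l$ yields $\rho^{2d+2}>r$.

For the second claim, index the coordinates by $\mathcal N^{d+1}$. Let $(h_{ji})$ be an $N\times N$ Hadamard matrix, and define $(A_ix)_{wj}=h_{ji}x_{iw}$ for $w\in\mathcal N^d$ and $j\in\mathcal N$. Evaluate the inequality in (4) with indices $(i,w)$ at $\mathbf e_{iw}$, and sum over $i$ and $w$. Orthogonality of the rows of $(h_{ji})$ gives $NT<\rho^2T$, where $T=\sum_{v\in\mathcal N^{d+1}}\mathbf e_v^\top P_{v^-}\mathbf e_v>0$. ∎

For instance, multiply the second example with $N=2$ and $d=1$ by $3/4$. The resulting system with four states fails (2), since $\rho_1=3\sqrt2/4>1$. It passes the next test, since $\rho_2\leq\frac34\,4^{1/6}<1$.

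### 3.2 Observer order

Proposition 1 concerns the LMIs only, and a different design method might still find a fast observer of small order. The following theorem shows that such an observer need not exist.

**Theorem 2.** *For all integers $q\geq r\geq4$ there is a strictly polytopic system with $n_x=2r$, $\dim\ker C=r$, $B=0$ and $\rho_*=1$ that has the following property. For every $d\geq1$, each rate $\rho$ attained by an LPV observer of window $d$ and order at most $q$ satisfies*

$$\rho^{2d+2}\ \geq\ \frac{r}{256\,\min\{32(\log_rq)^2,\ \ln q\}}. \tag{11}$$

The proof shows that a fast observer of low order yields a low-rank approximation of a Hadamard matrix. The system is built from two classical objects, a bent function [18] and a small-bias sample space [2].

**Proof.** *The system.* Let $\mathbb G=\mathbb F_2^\ell\times\mathbb F_2^\ell$ and $M=|\mathbb G|$. For $j=(j',j'')\in\mathbb G$, put $\sigma_j=(-1)^{j'\cdot j''}$. Since $\sigma_{i+j}=\sigma_i\sigma_j(-1)^{i'\cdot j''+i''\cdot j'}$, the matrix $\Sigma=(\sigma_{i+j})_{i,j\in\mathbb G}$ satisfies $\Sigma^\top\Sigma=MI$.

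On $\mathbb R^m$, write $\langle a,b\rangle=a^\top b/m$. Suppose that $m\leq r$, $M\geq2qm$, and that vectors $f_j\in\{\pm1\}^m$, $j\in\mathbb G$, and a number $\eta>0$ satisfy

$$f_{i+j}=f_i\circ f_j\ \text{ for all } i,j,\qquad |\langle f_i,f_j\rangle|\leq\eta\ \text{ for } i\neq j. \tag{12}$$

These data are chosen at the end of the proof.

Take the state $x=(a,b)\in\mathbb R^m\times\mathbb R^m$ and the output $y=b$. The vertex matrices, for $i,j,l\in\mathbb G$, are

$$D_i(a,b)=(f_i\circ a,\,0),\qquad R_{jl}(a,b)=\langle f_j,a\rangle\,v_l,\qquad\text{where } v_l=\frac1{2\eta}(f_l,\ \sigma_lf_l).$$

The parameter set is the simplex of weights on these vertices.

*The optimal rate.* Consider the seminorm $\nu(a,b)=\max_j|\langle f_j,a-\sigma_jb\rangle|$. We have

$$\nu(v_l)=\frac1{2\eta}\max_j|1-\sigma_j\sigma_l|\,|\langle f_j,f_l\rangle|\leq1,$$

because the term with $j=l$ vanishes. On $\mathcal K$, each $D_i$ preserves both $\nu$ and $\|\cdot\|$, and $|\langle f_j,a\rangle|\leq\nu(a,0)$. For $\varepsilon>0$, the norm $\nu+\varepsilon\|\cdot\|$ therefore satisfies (8) with $\alpha=1+\varepsilon\max_l\|v_l\|$. Also, $D_0$ is the identity on $\mathcal K$. By (10), $\rho_*=1$.

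*A low-rank matrix.* Let an observer of window $d$ and order at most $q$ attain the rate $\rho$. Define $\mu_t$ by (7) with $\alpha=\rho$, and put $\beta_t=\max_l\mu_t(v_l)$. These numbers are finite and bounded away from zero, so some $t$ satisfies $\beta_t\leq2\beta_{t+d+1}$. Fix this $t$ and write $\beta=\beta_{t+d+1}$.

For the plant and observer started from $x_{t+1}=(a,0)$ and $z_{t+1}=z$, with zero input, define

$$\omega(a,z)=\sup\ \rho^{t+1-k}\|\hat x_k-x_k\|.$$

The supremum is over $k\geq t+1$ and over all parameter sequences that select $D_0$ at times $t+1,\dots,t+d-1$. For $d=1$ this is no restriction. The function $\omega$ is a seminorm on the subspace where it is finite, and this subspace contains all pairs $(a,0)$.

Start from $z=0$ and select $R_{jl}$ at time $t+d$. The output vanishes up to that time, so $z_{t+d+1}=0$ and $x_{t+d+1}=\langle f_j,a\rangle v_l$. The later parameters are free. Maximizing over them and over $l$ gives

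$$\beta\,|\langle f_j,a\rangle|\leq\rho^d\omega(a,0).$$

Extend the functional $(a,0)\mapsto\langle f_j,a\rangle$ by the Hahn–Banach theorem to the subspace where $\omega$ is finite, and then linearly to the whole space. This gives vectors $g_j$ such that

$$|\langle f_j,a\rangle-g_j^\top z|\leq\rho^d\beta^{-1}\omega(a,z)\qquad\text{for all } a,z. \tag{13}$$

Let $\Gamma_i$ be the value of $G_t$ in (3) when the window selects $D_i,D_0,\dots,D_0$. Starting from $x_t=v_l$ and $z_t=0$, this window leads at time $t+1$ to

$$a=\frac1{2\eta}f_{i+l},\qquad z=\frac{\sigma_l}{2\eta}\Gamma_if_l.$$

For this pair, $\omega(a,z)\leq\rho\mu_t(v_l)\leq2\rho\beta$. Substituting it into (13) with $l=i+j$ gives

$$|\sigma_{i+j}-\Lambda_{ij}|\leq4\eta\rho^{d+1},\qquad\text{where }\Lambda_{ij}=g_j^\top\Gamma_i\operatorname{diag}(f_i)f_j . \tag{14}$$

The entry $\Lambda_{ij}$ is the Frobenius inner product of $\Gamma_i\operatorname{diag}(f_i)$ and $g_jf_j^\top$. These matrices have at most $qm$ entries, so $\operatorname{rank}\Lambda\leq qm\leq M/2$. With $\Pi$ the orthogonal projector onto $\ker\Lambda$,

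$$\|\Sigma-\Lambda\|_F^2\geq\|\Sigma\Pi\|_F^2=M\dim\ker\Lambda\geq M^2/2 .$$

Comparison with (14) yields

$$\rho^{2d+2}\geq\frac1{32\eta^2}. \tag{15}$$

To reach the stated dimensions, append $2(r-m)$ states with zero dynamics, half of them measured. By (10), $\rho_*$ remains one. An observer for the enlarged system gives an observer for the original one with the same order, window and rate, so (15) persists.

*First choice of the vectors.* Let $m=r$, and let $M$ be the least power of four with $M\geq2qr$. Then $2M<16q^2\leq q^4$. Draw $s_1,\dots,s_r$ independently and uniformly from $\mathbb G$, and let $f_j$ have the entries $(-1)^{j\cdot s_1},\dots,(-1)^{j\cdot s_r}$.

For $j\neq0$, Hoeffding's inequality bounds the probability of $|\langle f_0,f_j\rangle|>\eta$ by $2\exp(-r\eta^2/2)$. For $\eta^2=8\ln q/r$, this is less than $1/M$. Since $\langle f_i,f_j\rangle=\langle f_0,f_{i+j}\rangle$, a union bound shows that some draw satisfies (12). Then (15) reads $\rho^{2d+2}\geq r/(256\ln q)$.

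*Second choice of the vectors.* We use a standard variant of the powering construction in [2]. Let $m=4^h$ be the largest power of four not exceeding $r$, and let $s$ be the least even integer with $2^{hs}\geq2qm$. Identify $\mathbb G$ with the additive group of polynomials of degree less than $s$ over the field $\mathbb F_{2^h}$. Index the coordinates by $(\phi,\psi)\in\mathbb F_{2^h}^2$ and set

$$f_j(\phi,\psi)=(-1)^{j(\phi)\cdot\psi},$$

where the dot product refers to a fixed basis over $\mathbb F_2$.

Then $\langle f_0,f_j\rangle$ is the fraction of field elements that are roots of $j$. Hence (12) holds with $\eta=(s-1)2^{-h}$. Minimality of $s$ and $\log_2r<4h$ give

$$s-1<3+\frac{1+\log_2q}{h}\leq4+4\log_rq\leq8\log_rq .$$

As $m>r/4$, we obtain $\eta^2\leq256(\log_rq)^2/r$. Using the better of the two choices in (15) proves (11). ∎

Two consequences for window one are worth stating.

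* *Polynomial order.* For $q=r^\kappa$ with an integer $\kappa\geq1$, (11) gives $\rho\geq r^{1/4}/(10\sqrt\kappa)$. By Theorem 1, order $n_x$ attains every rate above $r^{1/4}\rho_*$. The gain formula of [16], applied with a rate parameter, is thus worst-case optimal up to a constant among LPV observers of any fixed polynomial order. For window $d$, the same holds for the observer in Theorem 1(b).
* *Exponential order.* Let $r\leq q<\exp(r/4096)$ and halve the vertex matrices. This halves all rates, as one sees by scaling $F_k$ and $G_k$ in (3). The system then has $\rho_*=1/2$, but no observer of order at most $q$ attains a rate $\rho\leq1$.

The systems in Theorem 2 have $N=M+M^2>q$ vertices. A large number of vertices is unavoidable, because (6) with $d=2$ achieves the exponent $1/6$ with order $Nn_x$.

**Remark 2.** Exponential order also suffices for a constant factor, by the polyhedral approach of [7]. Let (8) hold, and choose a $\frac12$-net with at most $5^r$ elements in the dual unit ball of $(\mathcal K,\nu)$. By successive approximation, every element of that ball is a combination of net elements whose coefficients have absolute sum at most $2$.

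Let the rows of $\Phi$ be Hahn–Banach extensions of the net elements. Then $\Phi A_i=F^i\Phi+G^iC$ for some $F^i,G^i$, where $F^i$ has absolute row sums at most $2\alpha$. The recursion

$$z_{k+1}=\sum_i\xi_i(p_k)(F^iz_k+G^iy_k)+\Phi Bu_k$$

tracks $\Phi x_k$ at the rate $2\alpha$. Since $\Phi$ is injective on $\mathcal K$, the state $x_k$ is a linear function of $(\Phi x_k,y_k)$. Thus order $5^r+n_x$ attains every rate above $2\rho_*$.

Consequently, for fixed $\gamma>2$, the least order that guarantees the rate $\gamma\rho_*$ with window one, for all strictly polytopic systems with $n_x=2\dim\ker C=2r$ and $\rho_*>0$, is $\exp(\Theta(r))$.

### 3.3 Stabilizability test

Transposing (4) gives LMIs in the matrices $S_w\succ0$, $w\in\mathcal N^d$:

$$\rho^2S_{(iw)^-}-A_iS_wA_i^\top+BB^\top\succ0,\qquad i\in\mathcal N,\ w\in\mathcal N^d. \tag{16}$$

Let $\bar\rho_d$ be the infimum of the feasible values of $\rho$. For $d=1$ and $\rho=1$, (16) differs from the necessary condition in [16, Corollary 1] by an exchange of the two indices on $S$.

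**Theorem 3.** *Let (1) be strictly polytopic, with $\bar r=\dim\ker B^\top\geq1$. For every $d\geq1$,*

$$\bar\rho_*\ \leq\ \bar\rho_d\ \leq\ \min\big\{\bar r^{1/(2d+2)},\sqrt N\big\}\,\bar\rho_*. \tag{17}$$

*Hence (1) is causally stabilizable if and only if (16) is feasible with $\rho=1$ for some $d$. Given a solution of (16), the rate $\rho$ is attained by the causal linear feedback*

$$u_k=-B^\top(\rho^2\mathcal S_k+BB^\top)^{-1}A(p_k)x_k,\qquad \mathcal S_k=\sum_{w\in\mathcal N^d}\xi_{w_1}(p_k)\cdots\xi_{w_d}(p_{k-d+1})S_w, \tag{18}$$

*where $p_k=p_0$ for $k<0$.*

**Proof.** *Sufficiency.* Average (16) with the weights $\xi_i(p_k)\xi_{w_1}(p_{k-1})\cdots\xi_{w_d}(p_{k-d})$. Convexity gives

$$\rho^2\mathcal S_k+BB^\top\succ A(p_k)\mathcal S_{k-1}A(p_k)^\top.$$

By the transpose of Lemma 1, the closed-loop matrix $\mathcal A_k$ satisfies $\mathcal A_k\mathcal S_{k-1}\mathcal A_k^\top\preceq\rho^2\mathcal S_k$. The transition matrix $\Psi_k=\mathcal A_{k-1}\cdots\mathcal A_0$ therefore satisfies $\Psi_k\mathcal S_{-1}\Psi_k^\top\preceq\rho^{2k}\mathcal S_{k-1}$. Since all $\mathcal S_k$ lie in the convex hull of the $S_w$, (18) attains the rate $\rho$.

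*Necessity.* Let a causal controller attain the rate $\alpha$. Define

$$\nu(\theta)=\sup\ \alpha^{-k}|\theta^\top x_k|,$$

where the supremum is over $k\geq0$ and all closed-loop trajectories with $\|x_0\|\leq1$. This is a norm, with $\|\theta\|\leq\nu(\theta)\leq c\|\theta\|$. A related norm on the state space is constructed in [4].

By causality, $p_k$ can be chosen to select any vertex $A_i$ without changing $x_k$. For $\theta\in\ker B^\top$ we then have $\theta^\top x_{k+1}=\theta^\top A_ix_k$. Hence $\nu(A_i^\top\theta)\leq\alpha\nu(\theta)$. This is (8) for the data $(A_i^\top,B^\top)$, so step 2 of the necessity proof of Theorem 1 gives the upper bound in (17). ∎

Letting $d\to\infty$ shows that $\bar\rho_*$ for $(A_i,B)$ equals $\rho_*$ for $(A_i^\top,B^\top)$, in agreement with the duality in [7]. Proposition 1 therefore shows that (17) is sharp. Theorem 2 transposes as well, and it bounds from below the cost of replacing nonlinear feedback by linear dynamic feedback.

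**Corollary 1.** *Let $(A(\cdot),C)$ be the system of Theorem 2. The plant $x_{k+1}=A(p_k)^\top x_k+C^\top u_k$ has $\bar\rho_*=1$. However, every rate attained by a controller*

$$\zeta_{k+1}=F(p_k)\zeta_k+G(p_k)x_k,\qquad u_k=H(p_k)\zeta_k+J(p_k)x_k,\qquad\zeta_0=0,$$

*with $n_x+\dim\zeta\leq q$ satisfies (11) with $d=1$.*

**Proof.** The first claim follows from duality. Omitting the parameter, the transpose of the closed-loop matrix is

$$\begin{bmatrix}A+J^\top C&G^\top\\ H^\top C&F^\top\end{bmatrix}.$$

Finite parameter sequences may be reversed. So if the controller attains $\rho$, the upper left block of every product of $k$ such matrices has norm at most $c\rho^k$.

These matrices govern $(\hat x-x,\zeta)$ for the following observer of $(A(\cdot),C)$:

$$\hat x_{k+1}=A\hat x_k+J^\top(C\hat x_k-y_k)+G^\top\zeta_k,\qquad \zeta_{k+1}=H^\top(C\hat x_k-y_k)+F^\top\zeta_k .$$

This observer has window one and order at most $q$, and it attains $\rho$. Theorem 2 applies. ∎

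**Remark 3.** Suppose that the weights $\xi(\pi)$ range over the whole simplex and that (1) is poly-quadratically stabilizable. By [16, Theorem 2], some $P(\pi)=\sum_i\xi_i(\pi)P_i$ with $P_i\succ0$ satisfies

$$P(\pi)^{-1}-A_iP_i^{-1}A_i^\top+BB^\top\succ0\qquad\text{for all } \pi \text{ and } i.$$

Because $(\theta,P)\mapsto\theta^\top P^{-1}\theta$ is jointly convex, $\nu(\theta)=\min_\pi\|\theta\|_{P(\pi)^{-1}}$ is a norm. For nonzero $\theta\in\ker B^\top$,

$$\nu(A_i^\top\theta)\leq\|A_i^\top\theta\|_{P_i^{-1}}<\nu(\theta).$$

Compactness, (10) and duality give $\bar\rho_*<1$. Every such system is therefore stabilized by (18) for some $d$, without the value $p_{k+1}$ that the controller in [16] requires.

## 4 Conclusions

For strictly polytopic systems, we determined the exact worst-case loss of the poly-quadratic detectability test, and of its higher-level versions, in terms of $\dim\ker C$. The comparison is with linear observers of any order whose matrices do not depend on past parameters. For a fixed window, polynomial order improves this loss by at most a constant, and a bounded loss requires exponential order. The transposed tests have the same guarantees against all causal controllers. The exact worst-case loss for orders between polynomial and exponential is left open.

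## Appendix: Known technical lemmas

The first lemma is the gain computation of [16], with a rate inserted.

**Lemma 1.** *Let $\rho>0$, $P,P_+\succ0$ and $Z=\rho^2P+C^\top C\succeq A^\top P_+A$. Then $L=-AZ^{-1}C^\top$ satisfies $(A+LC)^\top P_+(A+LC)\preceq\rho^2P$.*

Indeed, $A+LC=\rho^2AZ^{-1}P$, so the left-hand side is at most $\rho^4PZ^{-1}P\preceq\rho^2P$.

**Lemma 2** (John's theorem; see [6, Lecture 3]). *For every norm $\nu$ on a real space of dimension $r\geq1$, there are finitely many linear functionals $g_l$ and weights $\lambda_l>0$ with $|g_l|\leq\nu$, $\sum_l\lambda_l=r$ and $\nu^2\leq\sum_l\lambda_lg_l^2$.*

The $g_l$ are the supporting functionals at the contact points of the unit ball with its inscribed ellipsoid of maximal volume. For $C=0$, John's theorem gives the classical factor $\sqrt{n_x}$ for a common quadratic Lyapunov function. The factor $\sqrt N$ in (5) is also known in that case [9].

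**Lemma 3** (Finsler's lemma; see [10]). *If a symmetric matrix $X$ satisfies $x^\top Xx>0$ for all nonzero $x\in\ker C$, then $X+\tau C^\top C\succ0$ for all sufficiently large $\tau$.*
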